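# Open Multi-Agent Systems: A Convexity Proof for Gossiping with Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all-to-all pairwise gossip averaging in a system that agents join and never leave. When $n$ agents are present, the next event is an arrival with a prescribed probability $p_n>0$, and arriving agents bring i.i.d. values of variance $\sigma^2$. Hendrickx and Martin proved that the expected variance at arrival times tends to $p\sigma^2$ if $p_n$ is eventually equal to $p$, and to $0$ if $p_n\to0$. We give a short proof that treats both cases at once. Just *before* an arrival, the expected variance is a weighted average of its previous value and of $p_n\sigma^2$. Convexity of the square and a telescoping sum then give the limit $p\sigma^2$ whenever $p_n\to p\in[0,1]$.

## I. Introduction

In a fixed group of agents, repeated averaging between random pairs removes all disagreement. In an *open* system, newcomers keep bringing disagreement back, and one would like to know how much remains in the long run.

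Hendrickx and Martin answered this question for systems without departures [1, Theorem 8]. If arrivals eventually have a constant probability $p$, the expected variance tends to $p$ times the variance of the incoming values. If the arrival probability tends to zero, however slowly, so does the expected variance. Their proof deals with two difficulties.

*Changing dimension:* The state gains a coordinate at each arrival. In [1], it is summarized by two moments, whose expectations are propagated by $2\times2$ matrices. This leads to a scalar recursion for the expected variance just after each arrival.

*Changing coefficients:* That recursion is time-varying even when the arrival probability is constant. In [1], it is solved as a sum of products. The products are estimated by taking logarithms and comparing with an integral, and their sum by comparing with a second integral. This gives the upper bound, and a parallel argument is indicated for the lower bound.

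### A. Contribution

We show that the second difficulty disappears if the system is observed one time step earlier. Just before the arrivals, the recursion is a plain weighted average, in which the limit is already visible. One convexity inequality then covers the upper and lower bounds in both regimes. We never solve the recursion, and use no products, logarithms, integrals or convergence lemma for recursions.

Section II describes the model. Section III derives the two scalar identities that we need, without matrices. Section IV proves the theorem for every convergent sequence of positive arrival probabilities, with an explicit error bound. As in [1, Section V], all agents there receive their initial values from the same distribution.

The appendix is not needed for this proof. It extends the limit to arbitrary square-integrable initial states, and recovers the one-step formula for fixed-size systems [1, Theorem 5].

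### B. Other works on open systems and related techniques

The model and the limits in the two regimes are due to [1], which builds on a study of deterministic arrivals and departures [2] and on randomized gossip [3]. Our Lemmas 1 and 2 are scalar forms of computations in [1, Lemmas 1, 2, 6 and 7], and we prove them in full. What we add is their reading as a weighted average, and the argument that follows from it. We know of no earlier proof of the theorem other than that of [1].

A continuous-time version of the moment method is developed in [4], with applications to fixed-size systems and to systems with departures and a constant arrival rate. Markou [5] gives conditions for consensus in a growing population that interacts continuously. He estimates the jumps of the variance at arrivals and then bounds exponentially weighted sums.

Limits of time-varying scalar recursions can also be obtained from Chung's lemma and its relatives [6], [7], in which case the asymptotic estimates are carried out in the proof of the lemma. We use none of these results. Telescoping a weighted squared error is a familiar device in stochastic optimization, see e.g. [8].

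## II. System Description

Fix numbers $p_n\in(0,1]$ for $n\ge1$. Let $\xi_1,\xi_2,\dots$ be i.i.d. real random variables with mean $0$ and finite variance $\sigma^2$. Time is discrete, and $x(t)$ is the vector of the values held by the agents present at time $t$. The system begins with one agent, holding $\xi_1$. When $n$ agents are present, the next event is one of the following.

*(a) Gossip,* with probability $1-p_n$: indices $i,j\in\{1,\dots,n\}$ are drawn uniformly and independently, so that $i=j$ is allowed. Both $x_i$ and $x_j$ are replaced by $(x_i+x_j)/2$.

*(b) Arrival,* with probability $p_n$: agent $n+1$ joins, holding $\xi_{n+1}$.

These random choices are made independently of one another and of the $\xi_k$. We write $t_n$ for the first time at which $n$ agents are present. It is almost surely finite.

### Quantities of interest

For a state $x$ of $n$ agents with mean $\bar x$, disagreement is measured by $\mathrm{Var}(x)=\frac1n\sum_i(x_i-\bar x)^2$. Equivalently,

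$$
n\,\mathrm{Var}(x)=\sum_{i=1}^n x_i^2-\frac1n\Big(\sum_{i=1}^n x_i\Big)^2. \tag{1}
$$

We record its expectation at the first and at the last time at which exactly $n$ agents are present:

$$
v_n=\mathbb E\,\mathrm{Var}(x(t_n)),\qquad u_n=\mathbb E\,\mathrm{Var}(x(t_{n+1}-1)).
$$

In particular $u_1=v_1=0$. The theorem concerns $v_n$, and the proof follows $u_n$.

## III. Effect of Gossips and Arrivals

**Lemma 1 (Gossips between two arrivals).** For $n\ge2$,

$$
n v_n=\Big(n-1+\frac1{p_n}\Big)u_n. \tag{2}
$$

*Proof.* A gossip preserves the sum of the values and lowers the sum of their squares by $\frac12(x_i-x_j)^2$. Given $x$, this loss has mean $\mathrm{Var}(x)$, because $i$ and $j$ are independent and uniform. By (1), each gossip thus multiplies the expected variance by $1-\frac1n$.

The number of gossips before the next arrival equals $k$ with probability $p_n(1-p_n)^k$, independently of $x(t_n)$ and of the pairs drawn. Hence

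$$
u_n=v_n\sum_{k\ge0}p_n(1-p_n)^k\Big(1-\frac1n\Big)^k=\frac{n v_n}{n-1+1/p_n}.\qquad\blacksquare
$$

**Lemma 2 (Arrival of the $n$-th agent).** For $n\ge2$,

$$
n v_n=(n-1)u_{n-1}+\sigma^2. \tag{3}
$$

*Proof.* Whenever $k$ agents are present, their values sum to $\xi_1+\dots+\xi_k$, whose second moment is $k\sigma^2$. The term subtracted in (1) therefore has expectation $\sigma^2$ both before and after the arrival. The sum of squares increases by $\xi_n^2$, which has expectation $\sigma^2$. $\blacksquare$

## IV. Asymptotic Variance of the Growing System

**Theorem 3.** In the system of Section II, for every $p\in[0,1]$ and $n\ge2$,

$$
\big(\mathbb E\,\mathrm{Var}(x(t_n))-p\sigma^2\big)^2\le\frac{\sigma^4}{n}\Big(1+\sum_{k=2}^{n-1}\frac{(p_k-p)^2}{p_k}\Big). \tag{4}
$$

Consequently, if $p_n\to p$, then $\mathbb E\,\mathrm{Var}(x(t_n))\to p\sigma^2$. This includes both statements of [1, Theorem 8]:

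(i) if $p_n=p>0$ for all large $n$, the limit is $p\sigma^2$;

(ii) if $p_n\to0$, the limit is $0$.

*Proof.* The case $\sigma=0$ is trivial, so we rescale to $\sigma=1$. Equating (2) and (3) gives, for $k\ge2$,

$$
\Big(k-1+\frac1{p_k}\Big)u_k=(k-1)\,u_{k-1}+\frac1{p_k}\,p_k. \tag{5}
$$

Thus $u_k$ is the average of $u_{k-1}$ and $p_k$ with weights $k-1$ and $1/p_k$. The function $z\mapsto(z-p)^2$ is convex and nonnegative, and the total weight is at least $k$. Therefore

$$
k(u_k-p)^2\le(k-1)(u_{k-1}-p)^2+\frac{(p_k-p)^2}{p_k}. \tag{6}
$$

Likewise, (3) says that $v_n$ is the average of $u_{n-1}$ and $1$ with weights $n-1$ and $1$, so

$$
n(v_n-p)^2\le(n-1)(u_{n-1}-p)^2+(1-p)^2.
$$

Add to this the inequalities (6) for $k=2,\dots,n-1$. The sum telescopes, and (4) follows because $u_1=0$ and $p^2+(1-p)^2\le1$.

Suppose now that $p_k\to p$. The terms $(p_k-p)^2/p_k$ tend to $0$: this is clear if $p>0$, and they equal $p_k$ if $p=0$. Their arithmetic means, and hence the right-hand side of (4), tend to $0$ as well. $\blacksquare$

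**Interpretation.** Equation (5) explains the value of the limit. While $k$ agents are present, arrivals add on average $p_k\sigma^2$ per time step to the sum of squares. The expected variance is pulled toward this number with weight $1/p_k$, which is the expected time spent at size $k$.

**Convergence rate.** The argument leading to (4) works for any nonnegative convex function in place of the square. Taking $|z-p|$ gives

$$
|v_n-p\sigma^2|\le\frac{\sigma^2}{n}\Big(1+\sum_{k=2}^{n-1}\frac{|p_k-p|}{p_k}\Big).
$$

The error in case (i) is therefore $O(1/n)$. If all $p_k$ equal $p$, it is at most $\sigma^2/n$, with equality for $p=1$. This second bound is of no help in case (ii), where the square serves to offset the large weight $1/p_k$.

## V. Conclusions

Observed just before arrivals, the expected variance of a growing gossip system is itself an averaging process. Its limits under constant and under vanishing arrival probabilities follow from the same convexity inequality. As in [1], the result concerns expectations and all-to-all interactions, and does not describe the fluctuations of a single realization.

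## Appendix

### A. Arbitrary initial states

**Proposition 4.** Suppose that the system starts instead with $m\ge1$ agents, holding arbitrary square-integrable values independent of the later events and incoming values. If $p_n\to p$, the expected variance just after the arrival of agent $n$ still tends to $p\sigma^2$.

*Proof.* Call this system $y$. Start it at the time $t_m$ of the system $x$ of Section II, and from then on give both systems the same events and incoming values. A gossip averages two coordinates of $d=y-x$, and an arrival appends a zero. The Euclidean norm of $d$ thus never increases.

On square-integrable random vectors $z\in\mathbb R^n$, the map $z\mapsto\sqrt{\mathbb E\,\mathrm{Var}(z)}$ is a seminorm, bounded by $\sqrt{\mathbb E\|z\|^2/n}$. Hence, for $n\ge m$,

$$
\Big|\sqrt{\mathbb E\,\mathrm{Var}(y(t_n))}-\sqrt{v_n}\Big|\le\sqrt{\frac{\mathbb E\|d(t_m)\|^2}{n}}.
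$$

The right-hand side tends to $0$, and Theorem 3 applies. $\blacksquare$

### B. Fixed-size system with replacements

For completeness we recover the other theorem of [1], its Theorem 5. The computation is that of [1], except that a replacement is handled in a single step. Write $\overline{x^2}=\frac1n\sum_i x_i^2$.

**Proposition 5.** Let $x\in\mathbb R^n$. With probability $p$, replace a uniformly chosen coordinate by an independent value $\xi$ of mean $0$ and variance $\sigma^2$. Otherwise, perform a gossip. The new state $x'$ satisfies

$$
\mathbb E\big[(\bar x')^2\mid x\big]=\Big(1-\frac{2p}n\Big)\bar x^2+\frac p{n^2}\big(\overline{x^2}+\sigma^2\big),
$$

$$
\mathbb E\big[\overline{x'^2}\mid x\big]=\frac{1-p}n\,\bar x^2+\Big(1-\frac1n\Big)\overline{x^2}+\frac pn\sigma^2.
$$

*Proof.* As in Lemma 1, a gossip preserves $\bar x$ and lowers $\overline{x^2}$ by $(\overline{x^2}-\bar x^2)/n$ on average. Replacing $x_j$ adds $(\xi-x_j)/n$ to $\bar x$ and $(\xi^2-x_j^2)/n$ to $\overline{x^2}$. Given $x$, the variable $\xi-x_j$ has mean $-\bar x$ and second moment $\sigma^2+\overline{x^2}$, while $\xi^2-x_j^2$ has mean $\sigma^2-\overline{x^2}$. Weighting the two events by $1-p$ and $p$ gives both formulas. $\blacksquare$
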